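\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}

\def\R{\mathbb{R}}
\def\V{\mathbb{S}}
\def\fl{\mathrm{fl}}
\def\Ord{\operatorname{O}}
\def\vA{\mathbf{A}}
\def\vB{\mathbf{B}}
\def\vC{\mathbf{C}}
\def\vI{\mathbf{I}}
\def\vQ{\mathbf{Q}}
\def\vS{\mathbf{S}}
\def\vT{\mathbf{T}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vd{\mathbf{d}}
\def\vf{\mathbf{f}}
\def\vg{\mathbf{g}}
\def\vr{\mathbf{r}}
\def\vw{\mathbf{w}}
\def\vx{\mathbf{x}}
\def\op{\hat{\mathbf{P}}}
\def\br{\bar{\mathbf{r}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Rounding Error Bound for
Self Projected Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the theorem of Rebollo-Neira, Rozlo\v{z}n\'{\i}k and
Sasmal on the accuracy of Self Projected Matching Pursuit is given.
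The computed residual is expressed through one matrix product, which is
multiplied out and bounded term by term. Only the standard model of
floating point arithmetic is assumed. The resulting inequality holds for
any number of iterations, neglects no higher order terms, and lowers the
constant from $N+3$ to $N+2$, where $N$ is the length of the signal.
\end{abstract}

\section{Introduction}

A sparse representation describes a signal by means of a few vectors,
called atoms, drawn from a large set called a dictionary. Greedy methods
choose the atoms one at a time. This note is concerned with the effect of
rounding errors on one such method.

Matching Pursuit (MP) \cite{MZ93} repeatedly removes from the residual its
component along a single atom. Orthogonal Matching Pursuit (OMP)
\cite{PRK93} removes the whole component in the span of the atoms chosen
so far. Self Projected Matching Pursuit (SPMP) \cite{RNB13} obtains that
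component with little storage, by running MP on the chosen atoms.
Rebollo-Neira, Rozlo\v{z}n\'{\i}k and Sasmal analyzed this inner iteration.
Their theorem \cite[Theorem~1]{RRS20} states that, in dimension $N$ and
with unit roundoff $u$, the error accumulated in $j$ iterations from the
residual $\vr^{k,0}$ satisfies
\begin{equation}
\label{old}
\|\Delta\br^{k,j}_T\|\lessapprox (N+3)\,j\,u\,\|\vr^{k,0}\|+\Ord(u^2).
\end{equation}

The proof in \cite{RRS20} has four stages. The error of one iteration is
bounded in terms of the computed residual, using two estimates quoted from
\cite{GV96}. The growth of the computed residuals is then bounded. Next the
error recurrence is solved. Lastly, a geometric sum is approximated for
$Nu\ll1$, which accounts for the sign $\lessapprox$. We know of no other
published proof of \eqref{old}, but closely related analyses exist. The same
update occurs in the modified Gram--Schmidt process, studied by Bj\"orck
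\cite{Bjo67}. The recent analysis of the randomized Kaczmarz method in
\cite{DENX26} also combines a local estimate, a bound on the computed
iterates and a recurrence, with unspecified constants. Higham
\cite[Chap.~3]{Hig02} gives an error bound for $(\vI-\va\vb^\top)\vx$ and a
lemma on perturbed matrix products which, applied as stated, yield
\eqref{old} with twice the constant.

The contributions of this note are:
\begin{itemize}
\item
A proof of \eqref{old} in which the four stages are replaced by one
identity and the triangle inequality. It uses no auxiliary lemma and never
estimates the norm of an intermediate computed vector.
\item
A bound without approximations, with $N+2$ in place of $N+3$.
\end{itemize}
As a supplement, the same identity shows that the factor $(N+3)j$ can be
lowered to $(N+1)\sqrt{j}+j$.

Sec.~\ref{SPMP} describes the algorithm, recalls its convergence rate and
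proves the error bound. That proof is wholly contained in Sec.~\ref{acc}.
Sec.~\ref{refine} gives the supplement, and Sec.~\ref{Con} concludes.

\section{Self Projected Matching Pursuit (SPMP)}
\label{SPMP}

Vectors and matrices are set in boldface, and $x(n)$ is the $n$-th
component of $\vx\in\R^N$. We write $\la\cdot,\cdot\ra$ for the Euclidean
inner product, $\|\cdot\|$ for the Euclidean norm and the matrix norm it
induces, and $\vI$ for the identity matrix. The dictionary
$\{\vd_n\}_{n=1}^M$ consists of unit vectors of $\R^N$. One MP step
finds an atom $\vd$ for which $|\la\vd,\vr\ra|$ is largest, and replaces
the current residual $\vr$ by $\vr-\la\vd,\vr\ra\vd$. The first residual
is the signal $\vf$.

\subsection{The self projection step}

Suppose that the atoms $\vd_{\ell_1},\ldots,\vd_{\ell_k}$ have been chosen,
leaving the residual $\vr^{k,0}$. Let $\V_k$ be their span and
$\op_{\V_k}$ the orthogonal projector onto it. Before choosing another
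atom, SPMP performs the iteration
\begin{equation}
\label{step}
\vr^{k,j}=\vr^{k,j-1}-\la\vd_{l_j},\vr^{k,j-1}\ra\,\vd_{l_j},
\qquad
l_j=\operatorname*{arg\,max}_{l\in\{\ell_1,\ldots,\ell_k\}}
|\la\vd_l,\vr^{k,j-1}\ra|,
\end{equation}
for $j=1,2,\ldots$, until the maximum drops below a prescribed tolerance.

\subsection{Convergence rate in exact arithmetic}

For completeness we include the rate given in
\cite[Proposition~1]{RRS20}. It is not used in the error analysis, and the
argument is a standard one for greedy algorithms (cf.\ \cite{DT96}). Let
$\vS_k$ have the chosen atoms as columns, and let $\lambda$ be the least
nonzero eigenvalue of $\vS_k^\top\vS_k$. This matrix has trace $k$, so
$\lambda\le k$.

\begin{proposition}
The residuals \eqref{step} satisfy
$$\|\op_{\V_k}\vr^{k,j}\|^2\le(1-\lambda/k)^j\,\|\vr^{k,0}\|^2.$$
\end{proposition}

\begin{proof}
Put $c=\la\vd_{l_j},\vr^{k,j-1}\ra$ and
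$\vg=\op_{\V_k}\vr^{k,j-1}=\vS_k\va$, with $\va$ orthogonal to the kernel
of $\vS_k$. Then $\lambda\|\va\|^2\le\|\vg\|^2$, and by the choice of $l_j$
$$
\|\vg\|^2=\sum_{i=1}^k a(i)\la\vd_{\ell_i},\vr^{k,j-1}\ra
\le\sqrt{k}\,\|\va\|\,|c|\le\sqrt{k/\lambda}\,\|\vg\|\,|c|.
$$
Thus
$\|\op_{\V_k}\vr^{k,j}\|^2=\|\vg\|^2-c^2\le(1-\lambda/k)\|\vg\|^2$.
The claim follows by induction on $j$.
\end{proof}

\subsection{On the accuracy in finite precision}
\label{acc}

We work in the standard model of floating point arithmetic,
\begin{equation}
\label{model}
\fl(a\circ b)=(a\circ b)(1+\delta),\qquad|\delta|\le u,\qquad
\circ\in\{+,-,\times\},
\end{equation}
which is also the source of the two estimates quoted in \cite{RRS20}. As in
that paper, the unit atoms and $\br^{k,0}=\vr^{k,0}$ are regarded as exact
data. Let $\br^{k,i}$ and $\bar l_i$ be the residuals and indices obtained
when \eqref{step} is run in this arithmetic. The matrices
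$$
\vQ_i=\vd_{\bar l_i}\vd_{\bar l_i}^\top
\qquad\text{and}\qquad
\vT_i=\vI-\vQ_i
$$
are both orthogonal projectors, so both have norm at most one. The error
bounded in \eqref{old} is
$$
\Delta\br^{k,j}_T=\br^{k,j}-\vT_j\cdots\vT_1\vr^{k,0}.
$$

\begin{theorem}
\label{main}
For every $j\ge1$, and whichever indices are selected,
\begin{equation}
\label{new}
\|\Delta\br^{k,j}_T\|\le\big((1+u)^{(N+2)j}-1\big)\|\vr^{k,0}\|
=(N+2)\,j\,u\,\|\vr^{k,0}\|+\Ord(u^2).
\end{equation}
In particular, \eqref{old} holds.
\end{theorem}

\begin{proof}
Consider iteration $i$, with $\vx=\br^{k,i-1}$ and $\vd=\vd_{\bar l_i}$.
In the inner product each summand $d(n)x(n)$ passes through one
multiplication and at most $N-1$ additions, and so acquires at most $N$
factors $1+\delta$. The computed value is therefore
$\vd^\top(\vI+\vC_i)\vx$, where $\vC_i$ is diagonal and
$\|\vC_i\|\le\eta:=(1+u)^N-1$. Multiplying $\vd$ by this number rounds each
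component once, and so does subtracting the result from $\vx$. Hence there
are diagonal matrices $\vB_i$ and $\vA_i$, of norm at most $u$, such that
\begin{align}
\br^{k,i}
&=(\vI+\vA_i)\big(\vx-(\vI+\vB_i)\,\vd\,\vd^\top(\vI+\vC_i)\,\vx\big)
\nonumber\\
&=(\vI+\vA_i)\big(\vT_i-\vB_i\vQ_i-\vQ_i\vC_i-\vB_i\vQ_i\vC_i\big)\,
\br^{k,i-1}.
\label{id}
\end{align}

Thus $\br^{k,j}$ is a product of $j$ such matrices applied to $\vr^{k,0}$.
Multiply this product out. The norm of each term is at most the number
obtained on dropping its sign and replacing $\vI,\vT_i,\vQ_i$ by $1$,
$\vA_i,\vB_i$ by $u$, and $\vC_i$ by $\eta$. These numbers add up to
$$
\big[(1+u)(1+u+\eta+u\eta)\big]^j=(1+u)^{(N+2)j}.
$$
The term $\vT_j\cdots\vT_1$ contributes $1$ to this sum. The other terms,
applied to $\vr^{k,0}$, make up $\Delta\br^{k,j}_T$, so the triangle
inequality gives \eqref{new}.
\end{proof}

{\bf Remark 1:} Both tools of the proof are classical. For the recording of
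rounding errors in diagonal matrices see, e.g., \cite{BG}. The comparison
of a perturbed matrix product with a scalar product of bounds is the
principle behind the lemma of \cite[Chap.~3]{Hig02} mentioned in the
Introduction. The saving comes from using this principle only once, for
the whole run, including the operations inside each iteration. That is
possible because \eqref{id} contains nothing but projectors and error
matrices. The error matrices depend on the run, which is harmless, since
only their norms are used.

\medskip
{\bf Remark 2:} If $(N+2)(N+3)ju\le1$, then \eqref{old} is true with $\le$
and without the term $\Ord(u^2)$. Indeed, for $m=(N+2)j$ we have
$mu\le1/(N+3)$ and $(1+u)^m\le(1-u)^{-m}\le(1-mu)^{-1}$, whence
$$
(1+u)^m-1\le\frac{mu}{1-mu}\le(N+3)ju.
$$

{\bf Remark 3:} The inner products may be summed in any order. More
generally, they may come from any routine whose error $\varepsilon$
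satisfies $|\varepsilon|\le\eta\|\vx\|$ for some $\eta$. In that case
\eqref{id} holds with $\vC_i=\varepsilon\,\vd\vx^\top/\|\vx\|^2$
(or $\vC_i=0$ if $\vx=0$), and the factor in \eqref{new} becomes
$(1+u)^{2j}(1+\eta)^j-1$.

\section{A Refinement of the Bound}
\label{refine}

The proof of \eqref{old} is complete. We now show that two groups of terms
in the same expansion grow only like $\sqrt{j}$, with no statistical
assumption on the rounding errors. For the second group we use the fact
that an error along an atom is orthogonal to the range of the corresponding
$\vT_i$. This observation appears, for noisy data in the Kaczmarz method,
in the work of Needell \cite{Nee10}.

\begin{proposition}
\label{sq}
In the setting of Theorem~\ref{main},
\begin{align*}
\|\Delta\br^{k,j}_T\|
&\le\Big((1+u)^{(N+2)j}-1-(N+1)(j-\sqrt{j})\,u\Big)\|\vr^{k,0}\|\\
&=\big((N+1)\sqrt{j}+j\big)\,u\,\|\vr^{k,0}\|+\Ord(u^2).
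\end{align*}
\end{proposition}

\begin{proof}
Put $\vg^0=\vr^{k,0}$ and $\vg^i=\vT_i\vg^{i-1}$, so that
$\|\vQ_i\vg^{i-1}\|^2=\|\vg^{i-1}\|^2-\|\vg^i\|^2$.

The terms of $\Delta\br^{k,j}_T$ whose only error matrix is a single
$\vB_i$ are $-\vT_j\cdots\vT_{i+1}\vB_i\vQ_i\vg^{i-1}$, $i=1,\ldots,j$,
an empty product being $\vI$. By the Cauchy--Schwarz inequality their sum
has norm at most
$$
u\sum_{i=1}^j\|\vQ_i\vg^{i-1}\|
\le u\sqrt{j}\,\big(\|\vg^0\|^2-\|\vg^j\|^2\big)^{1/2}
\le u\sqrt{j}\,\|\vg^0\|.
$$
The terms whose only error matrix is a single $\vC_i$ add up to $-\vw^j$,
where
$$
\vw^0=0,\qquad\vw^i=\vT_i\vw^{i-1}+\vQ_i\vC_i\vg^{i-1}.
$$
The two summands are orthogonal. Hence
$\|\vw^i\|^2\le\|\vw^{i-1}\|^2+\eta^2\|\vg^0\|^2$, and
$\|\vw^j\|\le\eta\sqrt{j}\,\|\vg^0\|$.

In the proof of Theorem~\ref{main} these $2j$ terms were bounded by
$j(u+\eta)\|\vg^0\|$ in total. Keeping the bounds for all other terms, we
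may therefore lower \eqref{new} by $(j-\sqrt{j})(u+\eta)\|\vg^0\|$. Since
$\eta\ge Nu$, the claim follows.
\end{proof}

\subsection{Numerical Example}

We evaluate the bounds for the flute tone considered in \cite{RRS20}, where
$N=61285$ and a projection takes $j=44$ iterations on average. With
$u=2^{-53}$, the bounds \eqref{old} and \eqref{new} are both about
$3.0\times10^{-10}\,\|\vr^{k,0}\|$, while Proposition~\ref{sq} gives about
$4.5\times10^{-11}\,\|\vr^{k,0}\|$. For these values of $N$ and $u$ the
condition of Remark~2 is met for all $j\le2\times10^{6}$.

\section{Conclusions}
\label{Con}

The rounding error bound for the self projection step of SPMP was obtained
directly from the model \eqref{model}, by expanding a single product of
projectors and error matrices. A separate local error bound, a growth
estimate for the computed residuals, an error recurrence and the assumption
$Nu\ll1$ all turned out to be unnecessary, and the resulting inequality is
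stronger than the original one.

The rule for selecting the atoms played no part in the error analysis.
Theorem~\ref{main} and Proposition~\ref{sq} therefore apply equally to
plain MP and, with $N$ equal to the block length, to each projection in the
Hierarchized Block Wise version of SPMP described in \cite{RRS20}.

\end{document}
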